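\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Safe Smoothing of the Mean Residual Life and Survival Functions:\\ the Sharp Trade-off between Gain and Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing improves the empirical mean residual life and survival functions when the density is smooth, and can damage them when it is not. We find the exact order of this trade-off at a point, over all estimators and uniformly up to the boundary of the support. For densities of H\"older smoothness $\beta$, unrestricted smoothing saves order $n^{2\beta/(2\beta+1)}$ observations. An estimator that loses only a bounded number of observations under every distribution can save order $(n\log n)^{\beta/(2\beta+1)}$, and no more. The estimators attaining this order are explicit and preserve the mean value property. We also show that the classical gain cannot be obtained adaptively. If an estimator must merely be no worse than the empirical one at some smoothness $\alpha<\beta$, its largest possible saving at smoothness $\beta$ has order $n^{\alpha/(2\alpha+1)}(n\log n)^{\beta/(2\beta+1)}$.
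\end{abstract}

\section{Introduction}\label{intro}
The mean residual life (MRL) function tells how much longer a unit that has reached a given age is expected to last. Its empirical estimator needs no smoothness assumption, and a long line of work replaces it by a smoothed version in order to reduce the error. This article asks how much of the reduction can be had without giving up the reliability of the empirical estimator.

Let $X_1,\dots,X_n$, $n\geq2$, be independent with distribution $F$ on an interval $\Omega=(\omega',\omega'')$. For $t\in\Omega$, write
\begin{gather*}
S_X(t)=\Pr(X>t),\qquad m_X(t)=E(X-t\mid X>t),\qquad \mu_2(t)=E[(X-t)^2\mid X>t].
\end{gather*}
If $N$ is the number of observations above $t$, the empirical estimators are
\begin{gather*}
S_n(t)=\frac Nn\qquad\text{and}\qquad m_n(t)=\frac1N\sum_{i=1}^n(X_i-t)I(X_i>t),
\end{gather*}
with $m_n(t)=0$ when $N=0$. For the theory of $m_n$, see Yang~\cite{yan78}, Cs\"org\H{o} and Zitikis~\cite{CZ96}, and Hall and Wellner~\cite{HW17}.

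Smooth estimators of the MRL function were proposed by Chaubey and Sen~\cite{CS99} and by Abdous and Berred~\cite{AB05}. Our starting point is the work of Fauzi and Maesono~\cite{FM20}, who smooth after mapping $\Omega$ onto $\mathbb R$. Their aim is to improve on $S_n$ and $m_n$ while keeping two virtues of these estimators: the absence of boundary bias, and the mean value property $m_n(\omega')+\omega'=\bar X$. Their expansions show a bias of order $h^2$ and a variance reduction of order $h/n$. With a suitable bandwidth $h\asymp n^{-1/3}$, this indicates a net reduction of order $n^{-4/3}$ in mean squared error.

Such second order effects are best expressed as a number of observations, following Hodges and Lehmann~\cite{HL70}. We define the \emph{saving} of an estimator $T$ of $S_X(t)$, or of $m_X(t)$, by
\begin{align}
\Delta_n(T,F)&=n^2\left[E\{S_n(t)-S_X(t)\}^2-E\{T-S_X(t)\}^2\right],\label{eq:saveS}\\
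\Delta_n(T,F)&=\frac{n^2S_X^2(t)}{\mu_2(t)}\left[E\{m_n(t)-m_X(t)\}^2-E\{T-m_X(t)\}^2\right],\label{eq:savem}
\end{align}
respectively. Giving the empirical estimator $j=o(n)$ extra observations produces a saving asymptotically proportional to $j$, with a factor that depends only on $F$ and $t$. In these units the reduction above is a saving of order $n^{2/3}$.

For the distribution function, savings of this kind go back to Azzalini~\cite{azz81}, Reiss~\cite{rei81}, and Falk~\cite{fal83}, and Lyu \textit{et al.}~\cite{LOF26} is a recent example. At smoothness $\beta$ the classical order is $n^{2\beta/(2\beta+1)}$. Golubev and Levit~\cite{GL96a,GL96b} developed a second order minimax theory, including adaptation to unknown smoothness, for integrated squared error. All of these results concern smooth distributions, and the cost of a wrong assumption can be large. If the density jumps at $t$, the kernel survival function estimator with $h\asymp n^{-1/3}$ has a bias of order $h$, so it is not even $\sqrt n$-consistent.

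We therefore add a third virtue to the two kept in~\cite{FM20}. We call $T$ \emph{$L$-safe} if
\begin{gather*}
\Delta_n(T,F)\geq-L\qquad\text{for every distribution $F$ on $\Omega$ for which the saving is defined.}
\end{gather*}
Our main result gives, for every $n$, $t$ and $L\geq1$, the order of the largest saving that an $L$-safe estimator can guarantee on a H\"older class. For fixed $t$ and $L$ it is $(n\log n)^{\beta/(2\beta+1)}$. Thus a polynomial saving is available at a bounded cost, but its exponent is exactly half of the classical one. As far as we know, neither part of this statement was known, even for the distribution function.

Several ideas used here come from earlier work. Optimizing one risk under a bound on the worst risk is due to Hodges and Lehmann~\cite{HL52}, and was developed for a normal mean by Efron and Morris~\cite{EM71} and Bickel~\cite{bic83}. Lepski~\cite{lep90} and Brown and Low~\cite{BL96} showed that first order adaptation at a point costs a logarithm, whereas the second order cost found here is a power of $n$. Unbiased estimation of a polynomial approximation was used for nonsmooth functionals by Lepski \textit{et al.}~\cite{LNS99}, Cai and Low~\cite{CL11}, Jiao \textit{et al.}~\cite{JVHW15}, and Wu and Yang~\cite{WY16}, where it likewise replaces $n$ by $n\log n$. Our converse starts from the differential inequality method of Hodges and Lehmann~\cite{HL51}. The new ingredients are a correction whose covariance with the empirical estimator is controlled under every distribution, and a complex-analytic bound on the slope of the bias of an arbitrary safe estimator.

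We use the following conditions.
\begin{enumerate}
\item[\textbf{C1}.] $F$ is any distribution on $\Omega$. When the target is $m_X(t)$, we require $S_X(t)>0$ and $\mu_2(t)<\infty$.
\item[\textbf{C2}.] $\Omega=(0,1)$ and $R>0$ is fixed. For $\beta>0$ and $s=\lceil\beta\rceil-1$, the class $\mathcal H(\beta)$ consists of the densities $f$ with $1/2\leq f\leq2$ and $|f^{(s)}(x)-f^{(s)}(y)|\leq R|x-y|^{\beta-s}$ for all $x,y$.
\end{enumerate}
The first condition only makes the saving well defined, and it allows discrete and singular distributions. The second describes the densities at which a gain is sought. Every theorem below holds for both targets, $S_X(t)$ and $m_X(t)$. The letters $c$ and $C$ denote positive constants that may change from line to line. The proofs are given in the appendices.

\section{Estimators of the survival function and the mean residual life function}\label{sec:est}
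We compare the number of observations just to the right of $t$ with the number predicted from the left of $t$. An excess suggests that $S_n(t)$ is too large and that $m_n(t)$ is too small.

Choose an integer $d\geq1$, a bandwidth $h>0$, and $L\geq1$. For $0\leq j<2^d$, define the cell
\begin{gather*}
J_j=(t-jh,\;t-(j-1)h].
\end{gather*}
Give it the sign $s_j=1$ or $-1$ according as the binary expansion of $j$ has an even or an odd number of ones. We call the union of the cells the window, and put
\begin{gather*}
q=F(J_0),\qquad w=\sum_jF(J_j),\qquad \delta=\frac1w\sum_js_jF(J_j).
\end{gather*}
The polynomial $\sum_js_jz^j=\prod_{i=0}^{d-1}(1-z^{2^i})$ has a zero of order $d$ at $z=1$, so the signs annihilate all polynomials of degree less than $d$ (Prouhet's identity). Hence $\delta=O(h^\beta)$ for a positive density of smoothness $\beta\leq d$. Only the cell $J_0$ lies to the right of $t$, and this is what will make the estimators safe.

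Next we build a polynomial that rises steeply at $\delta=0$. Let $\varepsilon>0$ and $k_0$ be absolute constants, respectively small and large enough, and put
\begin{gather}\label{eq:K}
k=\lfloor nh\rfloor,\qquad K=\left\lceil\sqrt{k\{1+\varepsilon\log(k/L)\}}\right\rceil.
\end{gather}
We call $(d,h,L)$ \emph{feasible} if the window is contained in $\Omega$ and $k\geq\max(k_0,L)$. In that case $4K\leq k$. With $\mathcal T$ the Chebyshev polynomial of the first kind of degree $4K$, define
\begin{gather}\label{eq:Q}
P(z)=\frac{1-\mathcal T(z/2)/\mathcal T(\mathrm i/(2K))}{1+K^2z^2},\qquad Q(x)=K\int_{-1}^xP(z)\,\mathrm dz .
\end{gather}
The numerator of $P$ vanishes at $\pm\mathrm i/K$, so $Q$ is a real polynomial of degree $4K-1$. If $\mathsf e_r$ is the $r$th elementary symmetric polynomial, then
\begin{gather*}
\Psi(\xi_1,\dots,\xi_k)=\sum_{r=0}^{4K-1}\frac{Q^{(r)}(0)}{r!}\binom kr^{-1}\mathsf e_r(\xi_1,\dots,\xi_k)
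\end{gather*}
is unbiased for $Q(\delta)$ when the $\xi_i$ are independent signs with mean $\delta$.

Split the sample after $n_1=\lfloor n/2\rfloor$ observations, and let $N_1$ and $N_2$ count the observations above $t$ in the two parts. Let $M$ be the number of observations of the first part that fall in the window. When $M\geq k$, let $\xi_1,\dots,\xi_k$ be the signs of the cells containing the first $k$ of them, in order of their indices. With $\varphi(j)=\min\{1,(j-k)_+/k\}$, put
\begin{gather*}
U=\frac{\varphi(M+1)}{M+1}\Psi(\xi_1,\dots,\xi_k),\qquad V_S=\sum_{i>n_1}I(X_i\in J_0),\\
V_m=\frac1{N_2^3}\sum_{i,j>n_1}(X_j-X_i)I(X_i\in J_0,\,X_j>t),
\end{gather*}
where $U=0$ if $M<k$ and $V_m=0$ if $N_2=0$. The proposed estimators are
\begin{gather}\label{eq:est}
\widehat S(t)=S_n(t)-\frac{\varepsilon\sqrt L}{n}\,UV_S\qquad\text{and}\qquad\widehat m(t)=m_n(t)+\varepsilon\sqrt L\,NUV_m .
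\end{gather}
When $(d,h,L)$ is not feasible, we define them to be the empirical estimators.

\begin{theorem}\label{thm:safe}
Let $T$ be $\widehat S(t)$ or $\widehat m(t)$. Under C1,
\begin{gather*}
\Delta_n(T,F)\geq-L
\end{gather*}
for all $n$, $t$, $d$, $h$ and $L\geq1$. If moreover $(d,h,L)$ is feasible, $nw\geq8k$, $nS_X(t)\geq16$ and $\delta\leq1/2$, then
\begin{gather}\label{eq:gain}
\Delta_n(T,F)\geq\frac{c\,a^2\sqrt L\,K}{1+K^2\delta^2}-L .
\end{gather}
Here $c$ is an absolute constant, $a=q/w$ for the survival function, and
\begin{gather*}
a=\frac1{w\sqrt{\mu_2(t)}}\int_{J_0}\{t+m_X(t)-x\}\,\mathrm dF(x)
\end{gather*}
for the MRL function.
\end{theorem}

\begin{remark}\label{rem:mean}
No choice is feasible when $t<\omega'+k_0/n$. Hence, for finite $\omega'$, we have $\widehat S(t)\to1$ and $\widehat m(t)+t\to\bar X$ as $t\downarrow\omega'$, so the mean value property holds exactly. Also, the proof uses only that $J_0$ is an interval starting at $t$ and that the other cells lie to its left. The cells may therefore be equally spaced on a transformed scale, in the spirit of~\cite{FM20}.
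\end{remark}

\begin{remark}\label{rem:concave}
By Jensen's inequality, $\Delta_n(T,F)$ is concave in $T$. In particular, averaging~\eqref{eq:est} over all orderings of the sample gives symmetric estimators with the same guarantees.
\end{remark}

\section{Optimality of the estimators}\label{sec:opt}
Under C2, the largest saving that is compatible with safety is
\begin{gather*}
\Delta_n^*(t,L)=\sup_{T\text{ is $L$-safe}}\;\inf_{f\in\mathcal H(\beta)}\Delta_n(T,f),
\end{gather*}
where $T$ may be any measurable function of the sample. Our main theorem gives its order.

\begin{theorem}\label{thm:main}
Under C2, let $\beta>0$ and put
\begin{gather*}
\Lambda=\log\left(e+\frac{n^{2\beta/(2\beta+1)}}{L}\right),\qquad h_n=(n\Lambda)^{-1/(2\beta+1)},\qquad k_n=n\min\{t,\,1-t,\,h_n\}.
\end{gather*}
Then, for all $n\geq2$, $t\in(0,1)$ and $L\geq1$,
\begin{gather}\label{eq:main}
1+\Delta_n^*(t,L)\asymp1+\sqrt{k_n\min(k_n,L)\log\left(e+\frac{k_n}L\right)},
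\end{gather}
with constants depending only on $\beta$ and $R$. The order is attained by the estimators~\eqref{eq:est}. In particular, for fixed $t$ and $L$,
\begin{gather*}
\Delta_n^*(t,L)\asymp(n\log n)^{\beta/(2\beta+1)}\qquad\text{as }n\to\infty.
\end{gather*}
\end{theorem}

\begin{remark}
For fixed $t$ and $L\geq n^{2\beta/(2\beta+1)}$, formula~\eqref{eq:main} returns the classical order. For smaller $L$ it equals $\sqrt L\,(n\Lambda)^{\beta/(2\beta+1)}$, up to constants. For example, an estimator that saves order $n^{2/3}$ on the Lipschitz class must lose at least order $n^{2/3}$ at some other distribution, whatever transformation, kernel or bandwidth selector it uses. With a bounded loss, the best saving has order $(n\log n)^{1/3}$. By Remark~\ref{rem:concave}, averaging with the empirical estimator retains this order for any fixed $L>0$, however small.
\end{remark}

\begin{remark}
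The boundary changes the order of the attainable saving only within distance $h_n$ of an endpoint. There, the smoothness $\beta$ disappears from~\eqref{eq:main}. Within distance $1/n$ of an endpoint, no estimator saves more than a bounded amount uniformly on $\mathcal H(\beta)$, so the mean value property costs nothing in order.
\end{remark}

Safety under all distributions may seem a strong requirement. The next theorem shows that the loss in the exponent persists when safety is required only on a second H\"older class.

\begin{theorem}\label{thm:two}
Under C2, fix $t\in(0,1)$ and $0<\alpha<\beta$. Then, as $n\to\infty$,
\begin{gather*}
\sup\left\{\inf_{f\in\mathcal H(\beta)}\Delta_n(T,f):\ \inf_{f\in\mathcal H(\alpha)}\Delta_n(T,f)\geq0\right\}\asymp n^{\alpha/(2\alpha+1)}(n\log n)^{\beta/(2\beta+1)}.
\end{gather*}
The order is attained by an estimator that also saves at least $cn^{2\alpha/(2\alpha+1)}$ on $\mathcal H(\alpha)$.
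\end{theorem}

Apart from the logarithm, this order is the geometric mean of the two classical savings. Hence no estimator attains the classical saving at two different levels of smoothness.

The safe exponents, in contrast, can all be attained at once. Let $T_{d,i}$ be the estimator~\eqref{eq:est} with $h=2^{-i}$ and $L=1$, and define
\begin{gather*}
\bar T=\frac1{\lceil\log_2n\rceil}\sum_{d=1}^\infty\sum_{i=1}^{\lceil\log_2n\rceil}2^{-d}\,T_{d,i}.
\end{gather*}
The series converges because, for a given sample, the $T_{d,i}$ are uniformly bounded. This estimator requires no choice of bandwidth or order, and Remark~\ref{rem:mean} applies to it.

\begin{theorem}\label{thm:adapt}
(a) On any interval $\Omega$, the estimator $\bar T$ is $1$-safe for all $n$ and $t$. If $F$ satisfies C1 and has, near $t$, a positive density of H\"older smoothness $\beta>0$, then for some $c>0$ and all large $n$,
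\begin{gather*}
\Delta_n(\bar T,F)\geq c\,\frac{(n\log n)^{\beta/(2\beta+1)}}{\log n}.
\end{gather*}
(b) Under C2, fix $t$ and $0<\beta_1<\beta_2$. For all large $n$ and every $1$-safe $T$, there is $\beta\in[\beta_1,\beta_2]$ with
\begin{gather*}
\inf_{f\in\mathcal H(\beta)}\Delta_n(T,f)\leq C\,\frac{(n\log n)^{\beta/(2\beta+1)}}{(\log n)^{1/(2\beta+1)}}.
\end{gather*}
\end{theorem}

Finally, the obstruction does not depend on letting the unfavourable density change with $n$.

\begin{theorem}\label{thm:fixed}
Fix $t\in\Omega=(0,1)$, and let $\mathcal C$ be the set of continuous densities on $[0,1]$ with $1/2<f<2$. If the estimators $T_n$ satisfy $\liminf_n\Delta_n(T_n,f)>-\infty$ for each $f\in\mathcal C$, then
\begin{gather*}
\Delta_n(T_n,f_0)\leq C\sqrt{n\log n}
\end{gather*}
for some polynomial $f_0\in\mathcal C$ and all large $n$. Conversely, there is a sequence of $1$-safe estimators whose saving is at least of order $\sqrt{n\log n}$ at every polynomial density in $\mathcal C$.
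\end{theorem}

Thus any procedure that saves order $n^{2/3}$ at each smooth density has an unbounded loss at some fixed, positive and continuous density.

\section{Conclusion}
We have determined the order of the best exchange between the gain from smoothing and the loss it may cause, for the MRL and survival functions at every point of a bounded support. A bounded loss permits a saving of order $(n\log n)^{\beta/(2\beta+1)}$, and adaptation to the classical saving is impossible by a power of $n$. The safety guarantee holds at every sample size, also on a half-bounded interval. Three questions remain open. We have not identified the exact constants, and the constants in~\eqref{eq:est} are not tuned for practical use. Theorem~\ref{thm:adapt} shows that a logarithmic factor is lost over an interval of smoothness levels, but does not identify its power. Lastly, our estimators are built separately at each $t$, and we do not claim that $t\mapsto\widehat m(t)$ is itself an MRL function.

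\appendix

\section{Lemmas used in the proofs}
We write $\|Z\|_4=(E|Z|^4)^{1/4}$. We use without comment the standard bounds $EZ^j\leq C_j(1+EZ)^j$ and $E(1+Z)^{-j}\leq C_j(1+EZ)^{-j}$ for a binomial variable $Z$.

\begin{lemma}\label{lem:poly}
Let $4K\leq k$. On $[-1,1]$ we have $0\leq Q\leq2\pi$ and $Q'(x)\geq K/\{2(1+K^2x^2)\}$. If $\xi_1,\dots,\xi_k$ are independent signs with mean $\delta$, then $E\Psi=Q(\delta)$ and, for an absolute constant $C_1$,
\begin{gather*}
\|\Psi\|_4\leq2\pi+\frac{\exp(C_1K^2/k)}{1+K^2\delta^2}.
\end{gather*}
\end{lemma}
\begin{proof}
We have $\mathcal T(u)=\cos(4K\arcsin u)$, so $\mathcal T(\mathrm i/(2K))=\cosh\{4K\operatorname{arsinh}(1/(2K))\}\geq7/2$. The numerator of $P$ therefore lies between $1/2$ and $2$ on $[-1,1]$, which gives the bounds on $Q$ and $Q'$. Unbiasedness follows from $E\mathsf e_r(\xi)=\binom kr\delta^r$.

The function $|\operatorname{Im}\arcsin(z/2)|$ vanishes on $[-1,1]$, is Lipschitz near that interval, and grows logarithmically. It is thus at most $C\operatorname{dist}(z,[-1,1])$. It follows that
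\begin{gather*}
|P(z)|\leq\frac{C\exp\{CK\operatorname{dist}(z,[-1,1])\}}{1+K^2|z|^2},\qquad z\in\mathbb C,
\end{gather*}
directly when $|z|\geq2/K$, and by the maximum principle otherwise. On the circle $|z-\delta|=r/K$ we have $1+K^2\delta^2\leq2(1+r^2)(1+K^2|z|^2)$. Cauchy's estimate for $P^{(r-1)}$ on this circle gives
\begin{gather}\label{eq:Qr}
|Q^{(r)}(\delta)|\leq\frac{(CK)^r}{1+K^2\delta^2},\qquad r\geq1 .
\end{gather}

Next,
\begin{gather*}
\Psi=\sum_{r=0}^{4K-1}\frac{Q^{(r)}(\delta)}{r!}\binom kr^{-1}\mathsf e_r(\xi_1-\delta,\dots,\xi_k-\delta),
\end{gather*}
because both sides are symmetric, affine in each variable, and equal when all the variables coincide. For complex $\zeta$, Hoeffding's lemma gives
\begin{gather*}
E|1+\zeta(\xi_1-\delta)|^4\leq E\exp\{4(\xi_1-\delta)\operatorname{Re}\zeta+8|\zeta|^2\}\leq e^{16|\zeta|^2}.
\end{gather*}
Since $\mathsf e_r(\xi-\delta)$ is the coefficient of $\zeta^r$ in $\prod_i\{1+\zeta(\xi_i-\delta)\}$, Cauchy's formula on $|\zeta|=\sqrt{r/k}$ and Minkowski's inequality yield $\|\mathsf e_r(\xi-\delta)\|_4\leq e^{4r}(k/r)^{r/2}$. Using~\eqref{eq:Qr}, $\binom kr\geq(k/r)^r$ and $r^r\leq e^rr!$, we get
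\begin{gather*}
(1+K^2\delta^2)\|\Psi-Q(\delta)\|_4\leq\sum_{r\geq1}\frac{(CK/\sqrt k)^r}{\sqrt{r!}}\leq\exp(C^2K^2/k).
\end{gather*}
The last step is the Cauchy--Schwarz inequality with weights $2^{-r}$.
\end{proof}

\begin{lemma}\label{lem:riccati}
Let $A\geq0$. If $b$ is continuously differentiable and $2b'+cb^2\leq A^2$ on $[-B,B]$, then $|b(0)|\leq C(A+1/B)$, where $C$ depends only on $c$.
\end{lemma}
\begin{proof}
Replacing $b(\theta)$ by $-b(-\theta)$ if necessary, assume $b(0)\leq0$. If $cb^2(0)>2A^2$, then $b$ decreases on $[0,B]$ and $b'\leq-cb^2/4$ there. Hence $0>1/b(B)\geq1/b(0)+cB/4$, that is, $|b(0)|<4/(cB)$.
\end{proof}

The next two lemmas concern an arbitrary estimator on $\Omega=(0,1)$, and their constants do not depend on $n$, $t$ or the estimator. Put $\ell=1-t$, and let $\mathcal P$ be the set of densities with $1/12\leq f\leq12$. Let $T$ have a finite second moment under one, and hence under all, of these densities. Let $\bar\Delta(f)$ be $n^2$ times the difference of mean squared errors in~\eqref{eq:saveS} or~\eqref{eq:savem}. On $\mathcal P$ we have $S_X(t)\asymp\ell$ and $\mu_2(t)\asymp\ell^2$. So $\Delta_n(T,f)$ is $\bar\Delta(f)$ times a factor lying between two positive absolute constants. For the two targets, define respectively
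\begin{align*}
\psi_f(x)&=I(x>t)-S_X(t),&Y&=n\{T-S_n(t)\},&G&=Y,\\
\psi_f(x)&=\frac{x-t-m_X(t)}\ell I(x>t),&Y&=n\{T-m_n(t)\}I(N\geq1),&G&=\frac{n\ell\,Y}{\max(N,1)},
\end{align*}
and put $b(f)=E_fG$ and $v(f)=E_fY^2$. For $\kappa\geq1$, a \emph{direction of size $\kappa$} at $f$ is a function $r$ with $\int rf=0$, $|r|\leq C$ and $n\int r^2f\leq C\kappa$. For such an $r$, let
\begin{gather*}
b_r(\zeta)=E_f\left[G\prod_{i=1}^n\{1+\zeta r(X_i)\}\right],\qquad\partial_rb=b_r'(0)=E_f\left[G\sum_{i=1}^nr(X_i)\right].
\end{gather*}
Thus $b_r$ is a polynomial, and $b_r(y)=b(f(1+yr))$ for small real $y$.

\begin{lemma}\label{lem:slope}
Let $f\in\mathcal P$, and let $r$ be a direction of size $\kappa$ at $f$. Then
\begin{gather}\label{eq:basic}
\bar\Delta(f)\leq-2\partial_{\psi_f}b-v+C,\qquad|b|\leq C\sqrt v,\qquad|\partial_rb|\leq C\sqrt{\kappa v}.
\end{gather}
Suppose also that $0<B_0\leq1$, $A\geq1/B_0$, and $|b_r(y)|\leq A$ for $-B_0\leq y\leq B_0$. Then, with $\lambda=\log(e+v/A^2)$,
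\begin{gather}
|\partial_rb|\leq CA\left(\sqrt{\kappa\lambda}+\lambda/B_0\right),\label{eq:slope1}\\
2|\partial_rb|-v/2\leq CA\sqrt{\kappa\log(e+\kappa/A^2)}.\label{eq:slope2}
\end{gather}
\end{lemma}
\begin{proof}
For the survival function, expanding the square gives $\bar\Delta=-2\partial_{\psi_f}b-v$. For the MRL function, the same expression is the contribution of the event $N\geq1$, since there $m_n(t)-m_X(t)=(\ell/N)\sum_i\psi_f(X_i)$. The event $N=0$ contributes at most $n^2\ell^2e^{-n\ell/12}\leq C$.

H\"older's inequality and $\|n\ell/\max(N,1)\|_4\leq C$ give $|E_f(GZ)|\leq C\sqrt v\,\|Z\|_4$ for every $Z$. For $|\zeta|\leq1$ we have $E_f|1+\zeta r(X_1)|^4\leq1+C|\zeta|^2\int r^2f$, because the linear term has mean zero. Therefore
\begin{gather}\label{eq:growth}
|b_r(\zeta)|\leq C\sqrt v\,e^{C\kappa|\zeta|^2},\qquad|\zeta|\leq1 .
\end{gather}
Taking $\zeta=0$, and then using Cauchy's estimate on $|\zeta|=\kappa^{-1/2}$, completes the proof of~\eqref{eq:basic}.

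Put $\varrho=\min(B_0,\sqrt{\lambda/\kappa})$. By~\eqref{eq:growth}, $|b_r|\leq Ae^{C\lambda}$ on the disc $|\zeta|\leq\varrho$, while $|b_r|\leq A$ on its real diameter. The maximum principle for $\log|b_r|$ in each half-disc gives
\begin{gather*}
\log\frac{|b_r(\zeta)|}A\leq C\lambda\cdot\frac2\pi\left|\arg\frac{\varrho+\zeta}{\varrho-\zeta}\right|\leq\frac{C'\lambda|\zeta|}\varrho,\qquad|\zeta|\leq\frac\varrho2 .
\end{gather*}
So $|b_r|\leq CA$ on the circle of radius $\varrho/(2\lambda)$. Cauchy's estimate yields $|\partial_rb|\leq CA\lambda/\varrho$, which implies~\eqref{eq:slope1}.

If $A^2>\kappa$, then~\eqref{eq:basic} bounds the left side of~\eqref{eq:slope2} by $C\kappa\leq CA\sqrt\kappa$. If $A^2\leq\kappa$, put $\lambda_0=\log(e+\kappa/A^2)$. We have $\lambda\leq\lambda_0+v/\kappa$, $\lambda\leq1+\sqrt v/A$ and $1/B_0\leq A$, so~\eqref{eq:slope1} gives
\begin{gather*}
2|\partial_rb|\leq C\left(A\sqrt{\kappa\lambda_0}+A^2+A\sqrt v\right)\leq C'A\sqrt{\kappa\lambda_0}+v/2 .
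\end{gather*}
This is~\eqref{eq:slope2}.
\end{proof}

We now define paths whose score is close to $\psi_f$. Let $f$ be a density with $1/4\leq f\leq4$. Let $\chi:(0,1)\to[0,1]$ vanish to the left of $t-\ell$, and suppose that $\chi(x)=I(x>t)$ outside a set of measure at most $\eta\leq2\ell$. For the survival function put $u_\theta(x)=\theta$, and for the MRL function put
\begin{gather*}
u_\theta(x)=\theta\,\frac{x-t}\ell-z(\theta),\qquad z(\theta)=\log E_f\left[e^{\theta(X-t)/\ell}\mid X>t\right].
\end{gather*}
The \emph{$\chi$-tilts} of $f$ are the densities $f_\theta$ proportional to $f\exp(\chi u_\theta)$, for $|\theta|\leq1/4$. We call them \emph{exact tilts} when $\chi(x)=I(x>t)$, in which case $\eta=0$.

\begin{lemma}\label{lem:tilt}
The tilts belong to $\mathcal P$, and $r_\theta=\psi_{f_\theta}-\frac{\partial}{\partial\theta}\log f_\theta$ is a direction of size $\kappa=1+n\eta$ at $f_\theta$. Moreover,
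\begin{align}
\bar\Delta(f_\theta)&\leq-2\frac{\mathrm d}{\mathrm d\theta}b(f_\theta)-2\partial_{r_\theta}b(f_\theta)-v(f_\theta)+C\label{eq:tilt1}\\
&\leq-2\frac{\mathrm d}{\mathrm d\theta}b(f_\theta)-cb^2(f_\theta)+C\kappa.\label{eq:tilt2}
\end{align}
\end{lemma}
\begin{proof}
Since $|\chi u_\theta|\leq2|\theta|$, we have $|\log(f_\theta/f)|\leq4|\theta|\leq1$, so $f_\theta\in\mathcal P$. Both terms of $r_\theta$ have mean zero under $f_\theta$. For the survival function, $r_\theta$ is the centred version of $I(x>t)-\chi(x)$. For the MRL function, it is the centred version of
\begin{gather*}
\{I(x>t)-\chi(x)\}\left\{\frac{x-t}\ell-z'(\theta)\right\}+I(x>t)\left\{z'(\theta)-\frac{m_\theta}\ell\right\},
\end{gather*}
where $m_\theta$ is the MRL of $f_\theta$ at $t$. The numbers $z'(\theta)$ and $m_\theta/\ell$ are the averages of $(x-t)/\ell$ over $(t,1)$ with weights $fe^{u_\theta}$ and $fe^{\chi u_\theta}$. These weights are bounded above and below, and they agree outside a set of measure $\eta$. So the averages differ by at most $C\eta/\ell$. For both targets, then, $r_\theta$ is bounded and $\int r_\theta^2f_\theta\leq C(\eta+\eta^2/\ell)\leq C\eta$.

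The score is bounded, so we may differentiate $b(f_\theta)$ under the expectation. This gives $\partial_{\psi_{f_\theta}}b=\frac{\mathrm d}{\mathrm d\theta}b(f_\theta)+\partial_{r_\theta}b$. Both inequalities now follow from~\eqref{eq:basic}, the second by using $2|\partial_{r_\theta}b|\leq v/2+C\kappa$ and $b^2\leq Cv$.
\end{proof}

\begin{remark}\label{rem:smooth}
Fix an infinitely differentiable nondecreasing function $\chi_*$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0<h\leq\ell$, put $\chi_h(x)=\chi_*((x-t)/h)$. Then we may take $\eta=h$, and the $j$th derivative of $\log(f_\theta/f)$ is at most $C_j|\theta|h^{-j}$ in absolute value. Also, a density $g$ with $|(\log g)^{(j)}|\leq ch^{\beta-j}$ for $0\leq j\leq\lceil\beta\rceil$ lies in $\mathcal H(\beta)$ if $c$ is small. Indeed, with $s=\lceil\beta\rceil-1$,
\begin{gather*}
|g^{(s)}(x)-g^{(s)}(y)|\leq Cc\min(h^{\beta-s},h^{\beta-s-1}|x-y|)\leq Cc|x-y|^{\beta-s}.
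\end{gather*}
In particular, the $\chi_h$-tilts of the uniform density lie in $\mathcal H(\beta)$ for $|\theta|\leq ch^\beta$.
\end{remark}

\section{Proof of theorem~\ref{thm:safe}}
We may assume that $(d,h,L)$ is feasible and that $w>0$, since otherwise the saving is $0$. Write $S=S_X(t)$ and $m=m_X(t)$. The relation between $k$ and $h$ plays no role in this proof. For the MRL function we may therefore change the unit of time so that $\mu_2(t)=1$. Then $a=\gamma/w$, where $\gamma=\int_{J_0}(t+m-x)\,\mathrm dF(x)$. Because $J_0$ is the lowest part of $(t,\infty)$,
\begin{gather}\label{eq:lowest}
0\leq\gamma\leq qm\leq q\qquad\text{and}\qquad\int_{J_0}(x-t)^2\,\mathrm dF(x)\leq q .
\end{gather}
So $0\leq a\leq q/w\leq1$ for both targets. All constants in this proof are absolute.

Let $\psi(x)=I(x>t)-S$ for the survival function, and $\psi(x)=(x-t-m)I(x>t)$ for the MRL function. Expanding the square gives
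\begin{gather}\label{eq:expand}
\Delta_n(T,F)=2\varepsilon\sqrt L\,\Gamma-\varepsilon^2LW,
\end{gather}
where, for the two targets respectively,
\begin{align*}
\Gamma&=E\Big[UV_S\sum_i\psi(X_i)\Big],&W&=E(U^2V_S^2),\\
\Gamma&=-(nS)^2E\Big[UV_m\sum_i\psi(X_i)\Big],&W&=(nS)^2E(N^2U^2V_m^2).
\end{align*}

First we calculate the means. Let $M^*$ be binomial with parameters $n_1+1$ and $w$, and put $p=p(w)=E\varphi(M^*)$. We have $j\Pr(M^*=j)=(n_1+1)w\Pr(M=j-1)$. Hence the variable
\begin{gather*}
H=(n_1+1)w\,\frac{\varphi(M+1)}{M+1}
\end{gather*}
has mean $p$, and $wp'(w)=E[M^*\{\varphi(M^*)-\varphi(M^*-1)\}]$. Together with $p\leq E[M^*(M^*-1)]/k^2$, this gives
\begin{gather}\label{eq:p}
0\leq wp'(w)\leq2\qquad\text{and}\qquad\sqrt p\leq nw/k .
\end{gather}
Given any value of $M\geq k$, the signs $\xi_i$ are independent with mean $\delta$, so $EU=Q(\delta)p/\{(n_1+1)w\}$. Given $N_2=j\geq2$, the variable $V_m$ is $(j-1)/j^2$ times a U-statistic of $j$ observations from $F(\cdot\mid X>t)$. Its kernel, before symmetrization, is $(x'-x)I(x\in J_0)$. This kernel has mean $\gamma/S$ and, by~\eqref{eq:lowest}, second moment at most $2q/S$. The two parts of the sample are independent, so
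\begin{gather}\label{eq:means}
E(UV_S)=\frac{n-n_1}{n_1+1}\,Q(\delta)p(w)\frac qw,\qquad E(UV_m)=\rho\,Q(\delta)p(w)\frac\gamma w,
\end{gather}
where $\rho=E[(N_2-1)N_2^{-2}I(N_2\geq1)]/\{(n_1+1)S\}$ depends on $F$ only through $S$. We always have $(nS)^2\rho\leq C$. By Chebyshev's inequality for $N_2$, we have $(nS)^2\rho\geq c$ when $nS\geq16$.

Next we bound $\Gamma$. Since $\psi$ is bounded below, $\mathrm dF_\theta=(1+\theta\psi)\,\mathrm dF$ is a probability distribution for small $\theta\geq0$. For the MRL function it has a finite residual mean. The identities~\eqref{eq:means} therefore hold under $F_\theta$. Their left sides are polynomials in $\theta$, with finite coefficients because $U$ and $V_S$ are bounded and $|V_m|\leq2\sum_i(X_i-t)_+$. Their derivatives at $\theta=0$ are the expectations appearing in $\Gamma$. We denote derivatives at $\theta=0$ by a dot.

For the survival function, direct calculation gives
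\begin{gather*}
\dot w=q-Sw\geq-w,\qquad\dot\delta=(1-\delta)a,\qquad\frac{\mathrm d}{\mathrm d\theta}\frac qw\Big|_{\theta=0}=a(1-a)\geq0 .
\end{gather*}
For the MRL function, $F_\theta$ agrees with $F$ up to $t$, so $S$ and $\rho$ do not change. Here $\dot m=1-m^2$ and $\dot\gamma=q\dot m-\int_{J_0}\psi^2\,\mathrm dF$. As $a\leq m$, we get
\begin{gather*}
\dot w=-\gamma\leq0,\qquad\dot\delta=-(1-\delta)a,\qquad\frac{\mathrm d}{\mathrm d\theta}\frac\gamma w\Big|_{\theta=0}=\frac{\dot\gamma}w+a^2\leq1 .
\end{gather*}
We now apply the product rule to~\eqref{eq:means}, using $0\leq Q\leq2\pi$, $Q'\geq0$ and~\eqref{eq:p}. For both targets,
\begin{gather}\label{eq:Gamma}
\Gamma\geq c\,I(nS\geq16)\,pa^2(1-\delta)Q'(\delta)-C .
\end{gather}

Now we bound $W$. We have $U=\Psi H/\{(n_1+1)w\}$, $E(\Psi^4H)=\|\Psi\|_4^4\,p$ and $EH^6\leq C$. For $i=0$ and $i=2$, the Cauchy--Schwarz inequality gives
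\begin{gather*}
E(N_1^iU^2)\leq\frac{\{E(\Psi^4H)\,E(N_1^{2i}H^3)\}^{1/2}}{(n_1+1)^2w^2}\leq\frac{C\|\Psi\|_4^2\sqrt p}{(nw)^2}(1+nS)^i .
\end{gather*}
Clearly $EV_S^2\leq n^2q^2+nq\leq(nwa)^2+nw$. The variance of a U-statistic of order two is at most $2/j$ times the second moment of its kernel. Hence $E(V_m^2\mid N_2=j)\leq j^{-2}\{\gamma^2/S^2+4q/(jS)\}$ for $j\geq1$, and
\begin{gather*}
(nS)^2E\left[\{(1+nS)^2+N_2^2\}V_m^2\right]\leq C(n^2\gamma^2+nq)\leq C\{(nwa)^2+nw\}.
\end{gather*}
Using $N^2\leq2N_1^2+2N_2^2$, independence and~\eqref{eq:p}, we obtain for both targets
\begin{gather}\label{eq:W}
W\leq C\|\Psi\|_4^2\left(\sqrt p\,a^2+\frac1k\right).
\end{gather}

It remains to combine the two bounds. Take $\varepsilon\leq1/(32C_1)$. By~\eqref{eq:K} and Lemma~\ref{lem:poly},
\begin{gather*}
\|\Psi\|_4^2\leq C+\frac{C(k/L)^{1/4}}{(1+K^2\delta^2)^2},
\end{gather*}
with $C$ independent of $\varepsilon$. In particular, $\|\Psi\|_4^2/k\leq C$. If $\delta>1/2$, then $\|\Psi\|_4\leq C$, because $K^2\geq k$. If $nS<16$, then $a\leq16/(nw)$, so $\sqrt p\,a^2\leq16/k$. In these two cases $W\leq C$ and $\Gamma\geq-C$, whence $\Delta_n(T,F)\geq-C\varepsilon L$.

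In the remaining case, $\delta\leq1/2$ and $nS\geq16$. Put $Z=pa^2K/(1+K^2\delta^2)$. Then~\eqref{eq:Gamma} and Lemma~\ref{lem:poly} give $\Gamma\geq cZ-C$. From $x\leq1+x^2$, $a\leq1$ and $K\geq\sqrt k$,
\begin{gather*}
\frac{\sqrt p\,a^2(k/L)^{1/4}}{(1+K^2\delta^2)^2}\leq1+\frac{pa^2\sqrt{k/L}}{1+K^2\delta^2}\leq1+\frac Z{\sqrt L}.
\end{gather*}
So $W\leq C(1+Z/\sqrt L)$, and~\eqref{eq:expand} yields
\begin{gather*}
\Delta_n(T,F)\geq(2c\varepsilon-C\varepsilon^2)\sqrt L\,Z-C\varepsilon L .
\end{gather*}
Fix $\varepsilon$ so small that $C\varepsilon\leq\min(c,1)$. Then $\Delta_n(T,F)\geq-L$ in every case. Finally, if $nw\geq8k$, then $EM^*\geq4k$, and Chebyshev's inequality gives $p\geq\Pr(M^*\geq2k)\geq1/2$. This proves~\eqref{eq:gain}.

\section{Proof of theorem~\ref{thm:main}}
We first prove attainability. The empirical estimator shows that $\Delta_n^*\geq0$, so we may assume that $k_n$ exceeds a large constant. Apply Theorem~\ref{thm:safe} with
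\begin{gather*}
d=\max(\lceil\beta\rceil,4),\qquad h=2^{-d}k_n/n,\qquad L'=\min(L,c_*k)
\end{gather*}
and $L'$ in the role of $L$, where $c_*\in(0,1/2)$ is a small constant. This choice is feasible, $k\asymp k_n$, and the estimator is $L$-safe.

Let $f\in\mathcal H(\beta)$. Then $nw\geq2^{d-1}nh\geq8k$, $nS_X(t)\geq k_n/2\geq16$, and $q/w\geq2^{-d-2}$. Also, $m_X(t)\geq(1-t)/8\geq2h$ and $\mu_2(t)\leq(1-t)^2$. So $a\geq c$ for both targets. Taylor's formula and Prouhet's identity give $|\delta|\leq Ch^\beta$. Since $k\leq nh_n\leq n^{2\beta/(2\beta+1)}$,
\begin{gather*}
K^2\delta^2\leq C\log(1/c_*)\,n\Lambda h_n^{2\beta+1}=C\log(1/c_*).
\end{gather*}
In particular $\delta\leq1/2$ when $k_n$ is large, and~\eqref{eq:gain} gives
\begin{gather*}
\Delta_n(T,f)\geq\frac{c\sqrt{L'}\,K}{\log(1/c_*)}-L'.
\end{gather*}
As $K\geq\sqrt{L'/c_*}$, the first term is at least $2L'$ for small enough $c_*$. With $c_*$ so fixed, $\sqrt{L'}K$ has the order of the square root in~\eqref{eq:main}.

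For the converse, let $T$ be $L$-safe, so that $\bar\Delta\geq-CL$ on $\mathcal P$. Apply~\eqref{eq:tilt2} to the exact tilts of a density $f$, and then Lemma~\ref{lem:riccati}. This gives
\begin{gather}\label{eq:bbound}
|b(f)|\leq A=C\sqrt L\qquad\text{whenever }1/4\leq f\leq4 .
\end{gather}
Let $f_\theta$, $0\leq\theta\leq B$, be the $\chi$-tilts of the uniform density, with the following choices.
\begin{enumerate}
\item[(i)] If $h_n\leq\min(t,1-t)$, take $\chi=\chi_{h_n}$ and $B=ch_n^\beta$.
\item[(ii)] If $t<h_n$ and $t\leq1/2$, take $\chi\equiv1$ and $B=c$.
\item[(iii)] If $1-t<h_n$ and $t>1/2$, take $\chi\equiv0$ and $B=c$.
\end{enumerate}
For small $c$, every $f_\theta$ belongs to $\mathcal H(\beta)$. This follows from Remark~\ref{rem:smooth} in case (i). In case (ii), $\log f_\theta$ is affine with slope at most $2c$, and in case (iii), $f_\theta\equiv1$. In each case Lemma~\ref{lem:tilt} applies with $\kappa=1+k_n$, and
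\begin{gather}\label{eq:B}
B^{-2}\leq C\kappa\log(e+\kappa/L).
\end{gather}
Only case (i) needs comment. There $h_n^{-2\beta}=k_n\Lambda$, and $k_n\geq n^{2\beta/(2\beta+1)}/\Lambda$ implies $\Lambda\leq C\log(e+k_n/L)$.

Suppose that $\kappa\geq L$. For a small absolute constant $B_0$, the bound~\eqref{eq:bbound} applies to $f_\theta(1+yr_\theta)$ for all $|y|\leq B_0$. We may assume that $A\geq\max(\sqrt L,1/B_0)$. Then~\eqref{eq:tilt1} and~\eqref{eq:slope2} give
\begin{gather*}
\bar\Delta(f_\theta)\leq-2\frac{\mathrm d}{\mathrm d\theta}b(f_\theta)+C\sqrt{L\kappa\log(e+\kappa/L)}.
\end{gather*}
The average of the first term over $[0,B]$ is at most $4A/B$. By~\eqref{eq:B},
\begin{gather*}
\inf_\theta\bar\Delta(f_\theta)\leq C\sqrt{L\kappa\log(e+\kappa/L)}.
\end{gather*}

Suppose instead that $\kappa<L$. We argue as in the van Trees inequality (see Gill and Levit~\cite{GL95}), which does not need safety. Multiply~\eqref{eq:tilt2} by $g^2(\theta)$, where $g(\theta)=\sin(\pi\theta/B)$, and integrate by parts over $[0,B]$. Since $4gg'b-cg^2b^2\leq4g'^2/c$, we get $\inf_\theta\bar\Delta(f_\theta)\leq C(\kappa+B^{-2})\leq C\kappa$. The two cases together give the upper bound in~\eqref{eq:main}.

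\begin{remark}
For fixed $t$ and $L$, the logarithm in Theorem~\ref{thm:main} cannot be obtained by limiting the translation in the manner of~\cite{EM71}. If $|T-S_n(t)|\leq C/n$, or $|T-m_n(t)|\leq C/N$, then $v\leq C$. Averaging~\eqref{eq:tilt1} with $h=n^{-1/(2\beta+1)}$ and $B=ch^\beta$, and using~\eqref{eq:basic}, bounds the saving guaranteed on $\mathcal H(\beta)$ by $Cn^{\beta/(2\beta+1)}$.
\end{remark}

\section{Proof of theorem~\ref{thm:two}}
Put $D=n^{2\alpha/(2\alpha+1)}$. For large $n$, Theorem~\ref{thm:main} gives a $D$-safe estimator that saves at least $c_\alpha D$ on $\mathcal H(\alpha)$. It also gives a $(c_\alpha D/2)$-safe estimator that saves at least $c\sqrt D\,(n\log n)^{\beta/(2\beta+1)}$ on $\mathcal H(\beta)$, which is of larger order than $D$. By Remark~\ref{rem:concave}, their average saves at least $c_\alpha D/4$ on $\mathcal H(\alpha)$ and attains the stated order on $\mathcal H(\beta)$.

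Conversely, suppose that $\Delta_n(T,f)\geq0$ on $\mathcal H(\alpha)$. Put
\begin{gather*}
h_0=n^{-1/(2\alpha+1)},\qquad B_0=ch_0^\alpha,\qquad h=(n\log n)^{-1/(2\beta+1)},\qquad B=ch^\beta,
\end{gather*}
with $c$ small. For large $n$ we have $h_0\leq h\leq\ell$ and $B\leq B_0$. The $\chi_h$-tilts $f_\theta$, $0\leq\theta\leq B$, of the uniform density lie in $\mathcal H(\beta)$.

Let $\phi(x)=1$ for the survival function, and $\phi(x)=(x-t-m_\theta)/\ell$ for the MRL function. Split $r_\theta=r_1+r_2$, where $r_2$ is $\{I(x>t)-\chi_{h_0}(x)\}\phi(x)$ centred under $f_\theta$. Then $r_2$ is a direction of size $nh_0=D$, and $r_1$ is a direction of size $nh$. Up to an additive constant, $r_1=\chi_{h_0}\phi-\frac\partial{\partial\theta}\log f_\theta$, so $|r_1^{(j)}|\leq C_jh_0^{-j}$.

For $|y|\leq B_0$, consider the $\chi_{h_0}$-tilts of $f_\theta(1+yr_1)$ with parameter in $[-B_0,B_0]$. The $j$th derivatives of their logarithms are bounded by $C_jB_0h_0^{-j}$. By Remark~\ref{rem:smooth} they lie in $\mathcal H(\alpha)$, so $\bar\Delta\geq0$ on them. From~\eqref{eq:tilt2} and Lemma~\ref{lem:riccati},
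\begin{gather*}
|b(f_\theta(1+yr_1))|\leq A=C(\sqrt D+1/B_0)\asymp\sqrt D,\qquad|y|\leq B_0 .
\end{gather*}
In~\eqref{eq:tilt1}, we apply~\eqref{eq:slope2} to $r_1$, and we use $2|\partial_{r_2}b|\leq v/2+CD$ from~\eqref{eq:basic}. Averaging over $\theta\in[0,B]$ gives
\begin{gather*}
\inf_\theta\bar\Delta(f_\theta)\leq\frac{4A}B+CA\sqrt{nh\log n}+CD\leq C\sqrt D\,(n\log n)^{\beta/(2\beta+1)}.
\end{gather*}

\section{Proof of theorem~\ref{thm:adapt}}
(a) Safety follows from Theorem~\ref{thm:safe} and Remark~\ref{rem:concave}. Let $f$ be the density near $t$. Fix $d\geq\beta$ with $2^df(t)>16$, and choose $i$ with $h=2^{-i}\asymp(n\log n)^{-1/(2\beta+1)}$. For large $n$ this choice is feasible, $nw\geq8k$, $nS_X(t)\geq16$, $a\geq c$ and $|\delta|\leq Ch^\beta$. Moreover, $K\asymp(n\log n)^{\beta/(2\beta+1)}\asymp h^{-\beta}$. By~\eqref{eq:gain}, $\Delta_n(T_{d,i},F)\geq cK-1$. Every other term of $\bar T$ saves at least $-1$, so concavity gives $\Delta_n(\bar T,F)\geq2^{-d}cK/\lceil\log_2n\rceil-1$.

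(b) Let $T$ be $1$-safe. Then~\eqref{eq:bbound} holds with $A=C$. By~\eqref{eq:basic}, $-C\leq\bar\Delta\leq C\sqrt{nv}-v+C$ on $\mathcal P$, and so $v\leq Cn$. Let $f_\theta^0$, $0\leq\theta\leq1/8$, be the exact tilts of the uniform density. The function $b(f_\theta^0)$ is bounded, and by~\eqref{eq:tilt2} its derivative is bounded above. Its total variation is therefore at most $C$.

For $\beta\in[\beta_1,\beta_2]$, put $h=(n\log^3n)^{-1/(2\beta+1)}$ and $B=ch^\beta$, with one small $c$ for all these $\beta$. As $\beta$ varies, $B$ fills an interval whose endpoints have ratio at least a positive power of $n$. Hence there are at least $c\log n$ disjoint intervals of the form $(B/2,B]$. Fix a $\beta$ for which the variation of $b(f_\theta^0)$ on $[B/2,B]$ is at most $C/\log n$.

If $1/2\leq f\leq2$ and $r$ is a direction of size $nh$ at $f$, then~\eqref{eq:slope1} and $v\leq Cn$ give
\begin{gather}\label{eq:lip}
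|\partial_rb|\leq C\sqrt{nh\log n}\leq\frac C{B\log n}.
\end{gather}
Let $f_\theta\in\mathcal H(\beta)$, $0\leq\theta\leq B$, be the $\chi_h$-tilts of the uniform density. The difference $f_\theta-f_\theta^0$ is $O(B)$ on $(t,t+h]$ and $O(Bh)$ elsewhere. So at every $f$ on the segment from $f_\theta^0$ to $f_\theta$, the function $(f_\theta-f_\theta^0)/(Bf)$ is a direction of size $nh$. Integrating~\eqref{eq:lip} along the segment gives $|b(f_\theta)-b(f_\theta^0)|\leq C/\log n$, and hence $|b(f_B)-b(f_{B/2})|\leq C/\log n$. Averaging~\eqref{eq:tilt1} over $[B/2,B]$, and applying~\eqref{eq:lip} to $r_\theta$, we conclude that
\begin{gather*}
\inf_\theta\bar\Delta(f_\theta)\leq\frac C{B\log n}\leq C\,\frac{(n\log n)^{\beta/(2\beta+1)}}{(\log n)^{1/(2\beta+1)}}.
\end{gather*}

\section{Proof of theorem~\ref{thm:fixed}}
On $\mathcal P$, the targets, $\mu_2(t)$ and the risk of the empirical estimator are continuous under almost everywhere convergence of densities. By Fatou's lemma, $\Delta_n(T_n,f)$ is upper semicontinuous under such convergence. The sets
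\begin{gather*}
\mathcal C_j=\{f\in\mathcal C:\ \Delta_n(T_n,f)\geq-j\text{ for all }n\geq j\}
\end{gather*}
are therefore closed in $\mathcal C$ for the uniform norm, and by assumption they cover $\mathcal C$. Since $\mathcal C$ is open in a complete metric space, Baire's theorem shows that some $\mathcal C_j$ contains a ball. Polynomial densities are dense, so we may take this ball to have a polynomial centre $f_0$ and radius $2\varrho$.

Every density within uniform distance $\varrho$ of $f_0$ is an almost everywhere limit of members of this ball. It therefore satisfies $\Delta_n(T_n,f)\geq-j$ for $n\geq j$. For a small constant $B_0$, these densities include the exact tilts of $f_0(1+y\psi_{f_0})$ with $|y|,|\theta|\leq B_0$. By~\eqref{eq:tilt2} and Lemma~\ref{lem:riccati}, $|b(f_0(1+y\psi_{f_0}))|\leq A$ for $|y|\leq B_0$, with $A\geq1/B_0$ independent of $n$. The function $\psi_{f_0}$ is a direction of size $n$, so~\eqref{eq:basic} and~\eqref{eq:slope2} give $\bar\Delta(f_0)\leq C\sqrt{n\log n}$.

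For the converse, the estimator $\sum_{d,i\geq1}2^{-d-i}T_{d,i}$ is $1$-safe. Given a polynomial $f\in\mathcal C$, fix $d\geq4$ larger than its degree, and fix $i$ with $2^{d-i}\leq\min(t,1-t)$. Then $\delta=0$, $a\geq c$, $nw\geq8k$ and $K\asymp\sqrt{n\log n}$. The claim follows from~\eqref{eq:gain} and concavity.

\begin{thebibliography}{99}

\bibitem{AB05} B. Abdous and A. Berred. Mean residual life estimation. \emph{J. Statist. Plann. Inference} 132 (2005), 3--19.

\bibitem{azz81} A. Azzalini. A note on the estimation of a distribution function and quantiles by a kernel method. \emph{Biometrika} 68 (1981), 326--328.

\bibitem{bic83} P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, Academic Press (1983), 511--528.

\bibitem{BL96} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24 (1996), 2524--2535.

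\bibitem{CL11} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.

\bibitem{CS99} Y. P. Chaubey and P. K. Sen. On smooth estimation of mean residual life. \emph{J. Statist. Plann. Inference} 75 (1999), 223--236.

\bibitem{CZ96} M. Cs\"org\H{o} and R. Zitikis. Mean residual life processes. \emph{Ann. Statist.} 24 (1996), 1717--1739.

\bibitem{EM71} B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. \emph{J. Amer. Statist. Assoc.} 66 (1971), 807--815.

\bibitem{fal83} M. Falk. Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \emph{Statist. Neerlandica} 37 (1983), 73--83.

\bibitem{FM20} R. R. Fauzi and Y. Maesono. Boundary-free estimators of the mean residual life function by transformation. arXiv:2005.13805 (2020).

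\bibitem{GL95} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{GL96a} G. K. Golubev and B. Y. Levit. On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5 (1996), 1--31.

\bibitem{GL96b} G. K. Golubev and B. Y. Levit. Distribution function estimation: adaptive smoothing. \emph{Math. Methods Statist.} 5 (1996), 383--403.

\bibitem{HW17} W. J. Hall and J. A. Wellner. Estimation of mean residual life. arXiv:1707.02484 (2017).

\bibitem{HL51} J. L. Hodges and E. L. Lehmann. Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951), 13--22.

\bibitem{HL52} J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.} 23 (1952), 396--407.

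\bibitem{HL70} J. L. Hodges and E. L. Lehmann. Deficiency. \emph{Ann. Math. Statist.} 41 (1970), 783--801.

\bibitem{JVHW15} J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61 (2015), 2835--2885.

\bibitem{lep90} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{LNS99} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.

\bibitem{LOF26} G. Lyu, F. Ouimet and C. Feng. Asymptotic properties of the multivariate Sz\'asz--Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178 (2026).

\bibitem{rei81} R.-D. Reiss. Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8 (1981), 116--119.

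\bibitem{WY16} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62 (2016), 3702--3720.

\bibitem{yan78} G. L. Yang. Estimation of a biometric function. \emph{Ann. Statist.} 6 (1978), 112--116.

\end{thebibliography}
\end{document}
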